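# Computational Limits of Testing for the Existence of Moments in GARCH Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap test of Heinemann (2019) for the $2m$-th moment of a GARCH($p,q$) process uses the spectral radius $T$ of a matrix of dimension $(p+q)^m$. We ask how far this cost can be reduced. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time test separates $T\le\exp(-m^{1-\varepsilon})$ from $T\ge\exp(m^{1-\varepsilon})$ when $q$ and $m$ both grow. This holds for Gaussian ARCH models whose parameters can be recovered exactly, with high probability, in polynomial time. For a fixed rational $s>0$, deciding exactly whether a Gaussian GARCH($1,q$) process has a finite $s$-th absolute moment takes polynomial time if $s$ is an even integer and is NP-hard otherwise. Deciding strict stationarity is also NP-hard. Under the almost-exponential time hypothesis, the exponent $m$ in the cost of exact decisions cannot be lowered to $m^{1-\varepsilon}$.

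## 1 Introduction

Whether returns have a finite moment of a given order determines which statistical methods may be applied to them. For GARCH($p,q$) processes, Ling (1999) and Ling and McAleer (2002) characterize the even moments through an expected Kronecker power. Francq and Zakoïan (2022) derive tests for the existence of moments, and Heinemann (2019) gives a bootstrap test covering every lag order and every even moment. Francq and Zakoïan (2024) treat real powers in a class of nonlinear models, and Laurini, Fearnhead and Tawn (2019) evaluate the tail index of higher-order models by simulation.

Heinemann's statistic has two visible limitations: its matrix grows exponentially with the moment order, and it is defined only for even moments. This paper shows that, under complexity assumptions, both come from the GARCH model itself. We rule out polynomial-time tests of any form when the lag and moment orders grow. For exact moment conditions, we show that the Kronecker exponent is nearly optimal and that the even integers are the only tractable rational orders.

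The closest earlier results concern arbitrary sets of matrices. Tsitsiklis and Blondel (1997) prove that Lyapunov exponents and joint spectral radii are hard to compute. Blondel and Nesterov (2005) deduce NP-hardness for the spectral radius of $A_1^{\otimes m}+A_2^{\otimes m}$ with $m$ part of the input; see also Jungers and Protasov (2011). Their hardness comes from the search for the fastest-growing product of freely chosen matrices. That search is trivial for GARCH, whose matrices have companion form and increase entrywise with a single scalar. We instead encode a graph in the lags, adapting the embedding that Codenotti, Gerace and Vigna (1998) use for circulant graphs. We know of no earlier hardness result for univariate GARCH moments or stationarity.

Section 2 introduces the model, and Section 3 shows that our examples are easy to estimate. Sections 4 and 5 give the lower bounds for tests and for exact conditions. Section 6 concludes. All proofs are in the Appendix.

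## 2 Model

Let
$$
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t^2=1+\sum_{j=1}^q\alpha_j\epsilon_{t-j}^2+\sum_{j=1}^p\beta_j\sigma_{t-j}^2, \tag{2.1}
$$
with non-negative coefficients and i.i.d. innovations satisfying $\mathbb E\eta_t^2=1$. The intercept only fixes the scale. Iterating (2.1) writes $\sigma_t^2$ as a series with non-negative terms. A strictly stationary solution exists exactly when this series converges almost surely, and the series is then the solution (Bougerol and Picard, 1992). Otherwise we call all moments infinite.

Let $A_t$ be the usual $(p+q)$-dimensional companion matrix of (2.1). For $p=0$, it has first row $\eta_t^2(\alpha_1,\dots,\alpha_q)$, ones on the subdiagonal and zeros elsewhere. If $\mathbb E\eta_t^{2m}<\infty$, then by Ling and McAleer (2002),
$$
\mathbb E\epsilon_t^{2m}<\infty\iff T:=\rho\big(\mathbb E A_t^{\otimes m}\big)<1. \tag{2.2}
$$
Here $\rho$ is the spectral radius. Heinemann's displayed definition uses the spectral norm, but (2.2) requires the radius, to which his introduction also refers.

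**Example 1.** The sixth moment of a GARCH($1,2$) process involves a matrix of dimension 27. For the tenth moment of an ARCH(20) process the dimension is 3.2 million.

The lower bounds for tests already hold in the following subclass.

**Assumption 1.** *(Two levels)* We have $p=0$ and $q\ge2$. For some $D\subseteq\{1,\dots,q\}$, $\alpha_j=a$ if $j\in D$ and $\alpha_j=ab$ otherwise. The numbers $a,b$ are rational, with $0<qa\le1/100$ and $0<b\le1/2$.

**Assumption 2.** *(Innovations)* The law of $\eta_t$ is $N(0,1)$ or $F_q$. Under $F_q$, the innovation is uniform on $\{q\le|x|\le2q\}$ with probability $q^{-9}$, and otherwise uniform on $[-v,v]$. The value $v\le\sqrt3$ is fixed by $\mathbb E\eta_t^2=1$.

Thus all coefficients are positive, persistence is low, and the innovations have a density and moments of every order. An *instance of degree $d$* is such a model together with an integer $m\ge1$, where $m$ and the denominators of $a$ and $b$ are at most $q^d$. Only $D$ is unknown.

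## 3 Estimation

From $n+q$ observations compute
$$
\hat g_j=\frac1n\sum_{t=1}^n\epsilon_t^2\epsilon_{t+j}^2-\Big(\frac1n\sum_{t=1}^n\epsilon_t^2\Big)^2,\qquad
\hat D=\{1\le j\le q:\hat g_j/\hat g_0>3a/4\}.
$$

**Proposition 1.** *(Exact recovery)* Under Assumptions 1 and 2, $\mathbb P[\hat D\ne D]\le Cq^2/(a^2n)$ for an absolute constant $C$.

For instances of fixed degree, inserting $\hat D$ into (2.2) therefore gives a reliable test with a polynomial sample size and running time $q^{O(m)}$. The obstruction in the next section is purely computational.

## 4 Lower Bounds for Tests

A *test* is a randomized algorithm that is told $q,a,b,m$ and the innovation law, and reads the data digit by digit. In $\tau$ steps it can use only the values $\lfloor2^\tau\epsilon_t\rfloor$, $1\le t\le\tau$. It *separates* two hypotheses if it errs with probability at most $1/4$ on every instance satisfying either. As usual, BPP is the class of problems solvable in randomized polynomial time.

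**Theorem 1.** *(Gaussian innovations)* For each $\varepsilon\in(0,1)$ there is a $d$ with the following property. On Gaussian instances of degree $d$, it is NP-hard to distinguish
$$
H_0:\ T\le\exp(-m^{1-\varepsilon})\qquad\text{from}\qquad H_1:\ T\ge\exp(m^{1-\varepsilon}),
$$
even when $D$ is given. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no test with running time polynomial in $q$ separates these hypotheses.

The reason is that high moments are generated by bursts of large innovations that reinforce one another. Reinforcement is strongest when all distances between the dates of a burst lie in $D$, so the best burst is a clique.

**Remark 1.** Theorem 1 covers every way of computing a test, including simulation-based ones. It is symmetric in the hypotheses, so it also covers the reversed null in Heinemann's Remark 2.

With non-Gaussian innovations, even widely separated moment orders are hard to distinguish. We use the following hypothesis of Manurangsi (2026). It is weaker than the exponential time hypothesis, which he reports to have been refuted and which we do not use.

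**Assumption 3.** *(Almost-exponential time hypothesis)* For every $\gamma>0$, no algorithm decides 3SAT on $n$ variables in time $O(2^{n^{1-\gamma}})$.

**Theorem 2.** *(Separated moment orders)* Suppose Assumption 3 holds for randomized algorithms. Let $\varepsilon\in(0,1)$ and $g(q)=\exp\{(\log q)^{1-\varepsilon}\}$. On instances of degree 3 with innovation law $F_q$, no test with running time polynomial in $q$ separates
$$
H_0:\ \mathbb E|\epsilon_t|^{2m\,g(q)}<\infty\qquad\text{from}\qquad H_1:\ \mathbb E\epsilon_t^{2m}=\infty .
$$

Under the same assumption, no polynomial-time estimator can therefore approximate the maximal moment exponent within a constant factor, with probability $3/4$, over these models.

## 5 Lower Bounds for Exact Moment Conditions

We now consider Gaussian GARCH($1,q$) models with known parameters. An input $I$ lists rationals $\beta\in(0,1)$ and $\alpha_1,\dots,\alpha_q\ge0$ in binary, and $|I|$ is its length. For $s>0$, the problem $\mathrm{MOM}(s)$ asks whether $\mathbb E|\epsilon_t|^s<\infty$. The problem $\mathrm{MOM}(0)$ asks whether a strictly stationary solution exists.

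A non-negative matrix $B$ has $\rho(B)<1$ exactly when $\mathrm{Id}-B$ has a non-negative inverse. Hence (2.2) solves $\mathrm{MOM}(2m)$ in time $|I|^{O(m)}$.

**Theorem 3.** *(Only even moments are tractable)* Fix a rational $s\ge0$ with $s\notin\{2,4,6,\dots\}$. Then $\mathrm{MOM}(s)$ is NP-hard under polynomial-time Turing reductions.

Unless $\mathrm P=\mathrm{NP}$, there is thus no efficiently checkable necessary and sufficient condition for strict stationarity, a finite mean or a finite third moment.

**Theorem 4.** *(The Kronecker exponent is nearly optimal)* Under Assumption 3, for every $\varepsilon\in(0,1)$, no algorithm given $m$ and $I$ solves $\mathrm{MOM}(2m)$ in time $|I|^{O(m^{1-\varepsilon})}$.

**Remark 2.** Theorems 3 and 4 use parameters extremely close to the boundary. Unlike Theorems 1 and 2, they do not exclude statistical tests or Monte Carlo approximations at sampling accuracy.

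## 6 Concluding Remarks

Under the stated complexity assumptions, the Kronecker condition behind Heinemann's test is close to the best exact condition, both in its cost and in the moment orders it covers. Allowing statistical error does not restore polynomial time when the lag and moment orders both grow. All bounds are worst-case statements and leave the usual low-order applications untouched. We have not determined the exact cost of testing, which for our instances lies between superpolynomial and $q^{O(m)}$.

## Appendix A: Auxiliary Results and Proofs

Write $\xi_t=\eta_t^2$, and let $|x|$ be the sum of the entries of a non-negative vector $x$. For an ARCH model, with $\alpha_j=0$ for $j>q$,
$$
\sigma_0^2=\sum_{r\ge0}V_r,\qquad V_r=\sum_{0=s_0<s_1<\dots<s_r}\ \prod_{i=1}^r\alpha_{s_i-s_{i-1}}\xi_{-s_i}. \tag{A.1}
$$
For Gaussian innovations, integrating the density over $\sqrt y\le|\eta|\le\sqrt y+1$ gives
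$$
\mathbb P[\xi\ge y]\ge\exp(-y/2-\sqrt y-1). \tag{A.2}
$$

### A.1 Estimation and simulation

*Proof of Proposition 1.* The autocorrelations of $X_t=\epsilon_t^2$ satisfy the Yule–Walker equations $r_j=\sum_i\alpha_ir_{|j-i|}$. Thus $r^*=\max_{1\le j\le q}|r_j|$ obeys $r^*\le a+qar^*$. It follows that $r^*\le2a$ and $|r_j-\alpha_j|\le a/50$. So $\hat D=D$ whenever every $r_j$ is estimated within $a/5$.

Under both laws $\|\xi\|_4\le4$, whence $\|V_r\|_4\le2^{-r}$. Since $V_r$ depends only on the preceding $rq$ innovations, the sequences $X_t$ and $X_tX_{t+j}$, $0\le j\le q$, have lag-$h$ autocovariances $O(2^{-h/q})$. Their sample means have variance $O(q/n)$. Also, $\operatorname{Var}X_t\ge\operatorname{Var}\xi$ is bounded away from zero. Chebyshev's inequality and a union bound over the $q+2$ means give the claim. ∎

**Lemma 1.** Suppose a polynomial-time test separates two hypotheses on instances of fixed degree. Then a randomized polynomial-time algorithm given $D$ distinguishes them with error at most $1/3$.

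*Proof.* Let $\tau$ bound the running time. We may take $\tau$ large, and we put $B=16\tau$. Numerical inversion of the distribution function generates i.i.d. rational $\tilde\eta_t$, coupled with $\eta_t$, that have the same signs and satisfy $\mathbb E|\tilde\eta_t^2-\eta_t^2|\le2^{-B}$.

Run the recursion for $X_t$ from time $-qB$ with zero initial values, rounding to $B$ binary places. The errors $e_t=\mathbb E|X_t-\tilde X_t|$ start below 2 and obey $e_t\le3\cdot2^{-B}+\frac12\max_{1\le j\le q}e_{t-j}$. Hence $e_t=O(2^{-B})$ for $t\ge1$. Taking signed square roots gives $\mathbb P[|\epsilon_t-\tilde\epsilon_t|>2^{-4\tau}]=O(2^{-4\tau})$.

The variable $\epsilon_t$ has uniformly bounded density and variance. Treating $|\epsilon_t|>2^\tau$ separately shows that it lies within $2^{-4\tau}$ of $2^{-\tau}\mathbb Z$ with probability $O(4^{-\tau})$. The test therefore reads the same digits from both samples with probability $1-O(\tau4^{-\tau})$. Apply it to the simulated sample. ∎

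### A.2 Lower bounds for tests

Given $D$, let $\Gamma$ be the graph on $\mathbb Z$ in which $s\sim t$ when $|s-t|\in D$. Write $\operatorname{cl}$ for the clique number. By Motzkin and Straus (1965), non-negative weights on a graph with clique number at most $h$ satisfy
$$
\sum_{\text{edges }\{s,t\}}x_sx_t\le\tfrac12(1-1/h)|x|^2. \tag{A.3}
$$

For a graph $G$ on $V=\{1,\dots,N\}$, set
$$
\phi(v)=\sum_{i=1}^4(4N^4+1)^{i-1}v^i,\qquad q=\phi(N),\qquad D=\{|\phi(u)-\phi(v)|:uv\text{ an edge of }G\}. \tag{A.4}
$$
Then $N^{16}\le q=O(N^{16})$. A sum of four values of $\phi$ determines the first four power sums of the arguments, and hence their multiset. By padding, the same holds for sums of two or three values.

Write $s\approx t$ if $s-t=\phi(u)-\phi(v)$ for some $u\ne v$. This pair $(u,v)$ is unique. Call the sets $c\pm\phi(V)$, $c\in\mathbb Z$, *copies*. Each copy induces in $\Gamma$ a graph isomorphic to $G$.

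**Lemma 2.**

(i) If $s\approx t$, there are two copies such that every $\approx$-clique containing $s$ and $t$ lies in one of them. In particular, $\operatorname{cl}(\Gamma)=\operatorname{cl}(G)$.

(ii) If $s\ne t$ and $s\not\approx t$, they have at most four common $\approx$-neighbours.

*Proof.* Translate so that $s=0$. A common neighbour $r$ satisfies $r=\phi(x)-\phi(y)$ and $t-r=\phi(x')-\phi(y')$, with $x\ne y$ and $x'\ne y'$.

(i) Let $t=\phi(u)-\phi(v)$. Then $\{x,x',v\}=\{y,y',u\}$ as multisets, which forces $x=u$ or $y=v$. So $r$ lies in $\phi(u)-\phi(V)$ or in $\phi(V)-\phi(v)$, and both copies contain $s$ and $t$. Suppose $\phi(u)-\phi(y)\approx\phi(x)-\phi(v)$ with $x,y\notin\{u,v\}$. Then $\{u,v,y''\}=\{x,y,x''\}$ for some $x'',y''$, which is impossible since $u\ne v$.

(ii) Here $t=\phi(x)+\phi(x')-\phi(y)-\phi(y')$, and the multisets $\{x,x'\}$ and $\{y,y'\}$ are disjoint. Comparing two such representations shows that $t$ determines both multisets. This leaves at most four choices of $(x,y)$. ∎

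Put $b_j=\alpha_j/a\le1$. For finitely supported $x\ge0$ on $\mathbb Z$, define $Z_0=1$ and
$$
Z_r(x)=\sum_{s_1<\dots<s_r}\ \prod_{i=1}^rx_{s_i}\prod_{i=2}^rb_{s_i-s_{i-1}},\qquad Z=\sum_{r\ge0}Z_r .
$$

**Lemma 3.** Let $c,M>0$ and $w_0\in(0,\infty]$. Suppose $Z(x)\le e^{cM}$ whenever $|x|\le M$ and $\max_sx_s\le w_0$. Let $u\ge1$ and $\lambda>1$ satisfy $\lambda a\xi\le w_0$ almost surely and
$$
q\log\mathbb E e^{uc\lambda a\xi}<u\log\lambda .
$$
Then $\mathbb E\sigma_0^{2u}<\infty$.

*Proof.* If $x=x'+x''$ and $\max\operatorname{supp}x'\le\min\operatorname{supp}x''$, then $Z(x)\le Z(x')Z(x'')$. To see this, expand each monomial and drop the factor $b_j\le1$ that links its two parts. Cutting $x$ into $\lceil|x|/M\rceil$ consecutive pieces of mass at most $M$ gives $Z(x)\le e^{c(|x|+M)}$ whenever $\max_s x_s\le w_0$.

Take $x_s=\lambda a\xi_{-s}$ for $1\le s\le rq$ and $x_s=0$ otherwise. Then $V_r\le\lambda^{-r}Z(x)$, so
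$$
\|V_r\|_u\le e^{cM}\big[\lambda^{-1}(\mathbb Ee^{uc\lambda a\xi})^{q/u}\big]^r .
$$
This is summable in $r$. ∎

**Lemma 4.** If $\Gamma$ has a clique of size $k\ge2$ and $\mathbb E(a\xi)^m\,\{\mathbb E(1+a\xi)^m\}^{k-2}>1$, then $\mathbb E\sigma_0^{2m}=\infty$.

*Proof.* Let $0=c_1<\dots<c_k$ be a clique. In (A.1), keep the paths that visit $c_k,2c_k,\dots,nc_k$, end there, and otherwise visit only points $lc_k+c_i$. This gives
$$
\sigma_0^2\ge\prod_{l=0}^{n-1}\Big[a\xi_{-(l+1)c_k}\prod_{i=2}^{k-1}(1+a\xi_{-lc_k-c_i})\Big].
$$
The brackets are i.i.d. with $m$-th moment above one. Let $n\to\infty$. ∎

*Proof of Theorem 1.* It is NP-hard to distinguish $\operatorname{cl}(G)\le N^{1/4}$ from $\operatorname{cl}(G)\ge N^{3/4}$ (Håstad, 1999; Zuckerman, 2007). Take $N$ large, use (A.4), and put
$$
h=\lceil N^{1/4}\rceil,\qquad\gamma=\frac1{55h},\qquad b=\frac12,\qquad m=q^{\lceil2/\varepsilon\rceil}.
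$$
We first show that the two cases decide the existence of the moment whenever
$$
1+\gamma\le2am\le1+3\gamma. \tag{A.5}
$$

Suppose $\operatorname{cl}(G)\le h$. For $|x|\le1$ we have $Z_r(x)\le1/r!$. Lemma 2 and (A.3) improve this for $r=2$ to $Z_2(x)\le\frac14+\frac14(1-1/h)$. Hence
$$
Z(x)\le e-\frac1{4h}\le e^{1-5\gamma}.
$$
Apply Lemma 3 with $M=1$, $w_0=\infty$, $c=1-5\gamma$, $\lambda=1+\gamma$ and $u=m$. By (A.5), $2amc\lambda\le1-\gamma$, so $\mathbb Ee^{mc\lambda a\xi}\le\gamma^{-1/2}$. For large $N$ we have $\frac q2\log(1/\gamma)<m\log(1+\gamma)$. The moment is therefore finite.

Suppose $k=\operatorname{cl}(G)\ge N^{3/4}$. By monotonicity we may take $2am=1+\gamma$. First,
$$
\mathbb E(a\xi)^m=a^m(2m-1)!!\ge(2am/e)^m\ge e^{-m}.
$$
Next, (A.2) with $y=\gamma/a\le m$ gives
$$
\log\mathbb E(1+a\xi)^m\ge m\Big[\log(1+\gamma)-\frac\gamma{1+\gamma}\Big]-\sqrt m-1\ge\frac{m\gamma^2}4,
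$$
because the bracket is at least $\gamma^2/3$ and $m\gamma^4\to\infty$. For large $N$ we have $(k-2)\gamma^2>4$. By Lemma 4 the moment is infinite.

Now set $a=(1+2\gamma)/(2m)$ and $z=(1+\gamma/2)^{1/q}$. Both $az^q$ and $az^{-q}$ satisfy (A.5). Replacing $\alpha_j$ by $z^{\pm j}\alpha_j$ turns $A_t$ into $z^{\pm1}A_t$, up to a fixed diagonal similarity, and so multiplies $T$ by $z^{\pm m}$. Monotonicity and (2.2) give $z^mT<1$ in the first case and $z^{-m}T\ge1$ in the second. Finally, $m\log z\ge m\gamma/(4q)\ge m^{1-\varepsilon}$.

The instance satisfies Assumption 1 and has degree $\lceil2/\varepsilon\rceil+1$. This proves NP-hardness, and Lemma 1 gives the claim about tests. ∎

For $2\le k\le N$, let $d_k$ be the largest number of edges on $k$ vertices of $G$, divided by $\binom k2$. By averaging, $d_k$ is non-increasing in $k$.

**Lemma 5.** Under (A.4), let $x\ge0$ satisfy $|x|\le1$ and $\max_sx_s\le1/k$. Then the sum $e(x)=\sum_{s\sim t}x_sx_t$ over ordered pairs satisfies $e(x)^4\le8d_k+10/k$.

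*Proof.* On a copy, $x$ is dominated by a convex combination of vectors $\mathbf 1_S/k$ with $|S|=k$. Between two such sets there are at most $2\binom{2k}2d_k$ ordered adjacent pairs. So the part of $e(x)$ within one copy is at most $4d_k$.

Two applications of the Cauchy–Schwarz inequality give
$$
e(x)^4\le\sum_{s\sim t\sim s'\sim t'\sim s}x_sx_tx_{s'}x_{t'} .
$$
Terms with $s=s'$ contribute at most $1/k$. By Lemma 2(ii), the other terms with $s\not\approx s'$ contribute at most $4/k$. The same bounds hold for $t,t'$. In each remaining term the four points form an $\approx$-clique. Given $(s,t)$, the edge $(s',t')$ then lies in one of two copies, so these terms contribute at most $8d_k$. ∎

*Proof of Theorem 2.* Let $\delta=2^{-(\log_2N)^{1-\varepsilon/2}}$. Under Assumption 3, no polynomial-time algorithm given $(G,k)$ distinguishes $d_k=1$ from $d_k\le\delta$ (Manurangsi, 2026, Theorem 1). That reduction is deterministic, so the randomized assumption excludes randomized algorithms.

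Take $N$ large and $M=\lfloor\delta^{-1/18}\rfloor$. If $k<M^9$, the second case means that $G$ has no edges, which is easily checked. We may thus assume $M^9\le k\le N\le e^{M/20}$. Use (A.4) and put
$$
w=\frac M{8k},\qquad a=\frac w{q^2},\qquad b=\frac1{2M^2},\qquad m=200\lceil k/M\rceil\lceil\log_2q\rceil .
$$
This is an instance of degree 3, and $200k\log q\le mM\le800k\log q$. With probability $q^{-9}$ we have $w\le a\xi\le4w$. Otherwise $a\xi\le3w/q^2$.

If $d_k=1$, note that $w(1+w)^{k-2}\ge e^{-M/20}e^{M/10}$. The expression in Lemma 4 is then at least $q^{-9k}e^{mM/20}>1$, so $H_1$ holds.

If $d_k\le\delta$, let $|x|\le M$ and $\max_sx_s\le M/k$. By Lemma 5,
$$
Z_2(x)\le\tfrac12M^2\{e(x/M)+b\}\le\tfrac12(18/M)^{1/4}+\tfrac14\le\tfrac12 .
$$
Dropping every second factor $b_j$ gives $Z_{2i}\le Z_2^i$ and $Z_{2i+1}\le MZ_2^i$. Hence $Z(x)\le2+2M$.

Apply Lemma 3 with $c=\log(2+2M)/M$, $w_0=M/k$, $\lambda=2$ and $u=m\sqrt M$. Always $uc\lambda a\xi\le800c\sqrt M\log q\le\log q$. Outside an event of probability $q^{-9}$, this exponent is at most $1/q$. Therefore
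$$
q\log\mathbb Ee^{uc\lambda a\xi}\le q\log(e^{1/q}+q^{-8})\le2<u\log2 .
$$
Since $\sqrt M\ge g(q)$ for large $N$, $H_0$ holds. Lemma 1 completes the proof. ∎

### A.3 Lower bounds for exact conditions

The plan is to read the long-run cumulants of a squared ARCH process off the boundary of the moment region, and then to find cliques from these cumulants. The tools are the classical Mayer expansion for hard rods, polynomial interpolation and Ehrhart reciprocity.

From now on $\xi_1,\xi_2,\dots$ are i.i.d. $\chi_1^2$, with cumulants $\kappa_r=2^{r-1}(r-1)!$. The number $u\ge0$ is either a fixed rational or an arbitrary integer, and $K\ge\max(u,1)$ is an integer.

Take $x\in[0,\infty)^{\bar q}$ and initial values $y=(Y_{1-\bar q},\dots,Y_0)\in[0,1]^{\bar q}$ with $Y_0=1$. Define
$$
Y_n=Y_{n-1}+\xi_n\sum_{j=1}^{\bar q}x_jY_{n-j},\qquad f_n(x,y)=u^{-1}\log\mathbb EY_n^u, \tag{A.6}
$$
with $f_n=\mathbb E\log Y_n$ if $u=0$.

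Iterating (2.1) shows that the GARCH($1,\bar q$) model with $\alpha_j=\beta^jx_j$ has $\sigma_0^2$ distributed as $\sum_{n\ge0}\beta^nY_n$, where $y=(0,\dots,0,1)$. The values of $\beta$ for which $\mathrm{MOM}(2u)$ has a positive answer therefore form an interval starting at zero. Call its right endpoint $\beta^*(x)$.

**Lemma 6.** Let $R=K\bar q$. The degree-$K$ Taylor polynomial $P(x)$ of $f_{R+1}-f_R$ at $x=0$ does not depend on $y$. For $|x|\le1$,
$$
|P(x)|\le\Xi|x|,\qquad|\log\beta^*(x)+P(x)|\le\Xi|x|^{K+1},
$$
where $\log\Xi$ is polynomial in $K$ and $\bar q$.

*Proof.* Unrolling (A.6) writes $Y_n$ as a sum over families of disjoint intervals $(t-j,t]$ with $1\le t\le n$ and $1\le j\le\bar q$. Each interval contributes a factor $x_j\xi_t$, multiplied by $Y_{t-j}$ if $t-j<0$.

Give every interval its own variable. Suppose a set of intervals splits into two non-empty groups that do not meet. With all other variables set to zero, $Y_n$ is a product of two independent factors, so $f_n$ is a sum. Hence the intervals in each Taylor monomial of $f_n$ have a connected union.

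Each monomial of $f_{R+1}-f_R$ contains an interval ending at $R+1$. If its degree is at most $K$, all its intervals lie in $(1,R+1]$. So $P$ does not involve $y$.

Let $|x|=1$, $0\le\delta\le1$ and $n\le R+1$. The polynomial $\delta\mapsto Y_n(\delta x)$ is at least one, and its coefficients are non-negative and dominated by those of $\prod_{t\le n}(1+\delta\xi_t)$. Its $i$-th derivative is thus at most $n^i\prod_{t\le n}(1+\xi_t)$. Differentiating under the expectation bounds the first $K+1$ derivatives of $\delta\mapsto f_n(\delta x,y)$ by $\exp(\operatorname{poly}(K,\bar q))$. This gives the bound on $P$ and, uniformly in $y$,
$$
|f_{R+1}-f_R-P|\le\Xi|x|^{K+1}.
$$

For $n\ge R$, condition on time $n-R$ and divide the last $\bar q$ values by $Y_{n-R}$. Since $Y_n$ is non-decreasing for $n\ge0$, these are admissible initial values. The last display therefore also holds for $f_{n+1}-f_n$. All limit points of $f_n/n$ lie within $\Xi|x|^{K+1}$ of $P(x)$.

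For $u>0$, the root test applied to $\beta^{nu}\mathbb EY_n^u$, with Minkowski's inequality or subadditivity, locates $\beta^*$ as claimed. For $u=0$, the interval representation shows that $\log Y_n$ is superadditive when $y=(0,\dots,0,1)$. Kingman's theorem gives $n^{-1}\log Y_n\to\lim f_n/n$ almost surely, and the root test applies again. ∎

Let $A_1,\dots,A_E\subseteq\{1,\dots,J\}$. A *chain* consists of sites $t_0<\dots<t_r$, $r\ge0$, and labels $e_1,\dots,e_r$ with $t_i-t_{i-1}\in A_{e_i}$. Its weight is $\prod_{i\ge1}z_{e_i}\prod_{i\ge0}\xi_{t_i}$. Let $S_n$ be the total weight of the chains in $[1,n]$. Define the formal power series
$$
\mathcal K(\theta,z)=\lim_{n\to\infty}n^{-1}\log\mathbb Ee^{\theta S_n},
$$
where the limit is taken coefficientwise.

A *diagram* $\mathcal D$ consists of $k$ numbered directed paths with labelled edges, together with a partition of their nodes into blocks. A path may be a single node. We use the following notation.

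- $c(\mathcal D)$ is the number of components after each block is contracted.
- $z^{\mathcal D}$ is the product of the $z_e$ over the edges.
- $\kappa_{\mathcal D}$ is the product of $\kappa_{|B|}$ over the blocks $B$.
- $U_{\mathcal D}$ is the space of edge increments of real functions that are constant on blocks.
- $n_{\mathcal D}$ counts the vectors in $U_{\mathcal D}$ whose entry on each edge with label $e$ lies in $A_e$.

The moment–cumulant formula writes $\mathbb Ee^{\theta S_n}$ as a sum over diagrams and placements of their blocks in $[1,n]$. Distinct blocks may share a site, so the weights factor over components. By the exponential formula, the logarithm retains the connected diagrams. Thus
$$
\mathcal K=\sum_{c(\mathcal D)=1}\frac{\theta^k}{k!}z^{\mathcal D}\kappa_{\mathcal D}n_{\mathcal D}. \tag{A.7}
$$

**Lemma 7.** Let $k_0\le K$ satisfy $(u-1)\cdots(u-k_0+1)\ne0$. With an oracle for $\mathrm{MOM}(2u)$, one can compute exactly all coefficients of $\mathcal K$ of total degree at most $K$ and $\theta$-degree at most $k_0$. The running time, including writing the queries, is polynomial in $J$ and $(K+1)^E$.

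*Proof.* All series are taken modulo terms of total degree above $K$. Put $L=KJ+1$ and $\bar q=KL$. For $\lambda\in\{1,\dots,K\}$, let $P_\lambda(\theta,z)$ be the polynomial $P$ of Lemma 6 evaluated at
$$
x=\theta\,\mathbf e_{\lambda L}+\sum_{e=1}^E\sum_{j\in A_e}\big(z_e\mathbf e_{\lambda j}+z_e'\mathbf e_{\lambda j+1}\big),\qquad z'=-z, \tag{A.8}
$$
where the $\mathbf e_j$ are unit vectors. This substitution is formal.

*Step 1: expansion.* Choose $y=(1,\dots,1)$. Put $\Delta_n=Y_n-Y_{n-1}$, with $\Delta_n=0$ for $n\le0$. Then (A.6) reads
$$
\Delta_n=\xi_n\Big(\theta Y_{n-\lambda L}+\sum_ez_e\sum_{j\in A_e}\Delta_{n-\lambda j}\Big).
$$
Hence $Y_n$ is a sum over families of chains in $[1,n]$, with steps in the sets $\lambda A_e$, whose *spans* $(t_0-\lambda L,t_r]$ are disjoint. Each chain contributes $\theta$ times its weight.

For a positive integer $u$, expanding $Y_n^u$ amounts to colouring chains with $u$ colours so that chains with overlapping spans get different colours. By Whitney (1932), the number of such colourings of $k$ numbered chains is $\sum_H(-1)^{|H|}u^{c(H)}$. Here $H$ ranges over graphs on the chains that join only overlapping pairs, $|H|$ is the number of edges, and $c(H)$ the number of components. The coefficients of $Y_n^u$ are polynomials in $u$, so the expansion holds for all $u$.

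Take expectations and logarithms as for (A.7). This gives
$$
uP_\lambda=\sum_{(\mathcal D,H)}\frac{\theta^k}{k!}z^{\mathcal D}\kappa_{\mathcal D}(-1)^{|H|}u^{c(H)}\sum_j\nu_{\mathcal D,H,j}(\lambda). \tag{A.9}
$$
The outer sum is over pairs in which $\mathcal D$ and $H$ together connect all $k$ paths. The index $j$ runs over the $n_{\mathcal D}$ admissible increment vectors. The number $\nu$ counts placements, up to translation, that have increments $\lambda j$ and the overlaps required by $H$. Indeed, such a placement has extent at most $K\lambda L\le R$. Exactly one translate has last site $R+1$ and so contributes to $f_{R+1}-f_R$.

*Step 2: extrapolation to $\lambda=0$.* Let $\mathcal D$ have $d+1$ components, with leftmost sites $\tau_0=0,\tau_1,\dots,\tau_d$. Every node of component $i$ lies at $\tau_i+\lambda o$ for a fixed integer $0\le o<L$. Spans within one component therefore always overlap.

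An edge of $H$ between components $i$ and $i'$ imposes
$$
-\lambda n_1<\tau_i-\tau_{i'}<\lambda n_2
$$
for positive integers $n_1,n_2$ that do not depend on $\lambda$. So $\nu$ counts the interior lattice points of the $\lambda$-th dilate of a fixed $d$-dimensional polytope. This polytope is bounded by connectedness. Its vertices are integral because difference constraints are totally unimodular.

By Ehrhart's theorem and Ehrhart–Macdonald reciprocity, such a count is a polynomial of degree $d$ in $\lambda\ge1$ with constant term $(-1)^d$ (Beck and Robins, 2007, Chapters 3–4). Since $d<K$, the polynomials $P_1,\dots,P_K$ determine the extrapolation $P_0$ to $\lambda=0$.

In $-uP_0$, the inner sum of (A.9) is replaced by $(-1)^{c(\mathcal D)}n_{\mathcal D}$. The resulting weights factor over the components of $(\mathcal D,H)$. Thus $e^{-uP_0}$ is the same sum over all pairs, connected or not. Summing over all $H$ gives the chromatic polynomial $u(u-1)\cdots(u-k+1)$ of the complete graph. By (A.7), summing over $\mathcal D$ gives $[\theta^k]e^{-\mathcal K}$. For $k\ge1$ we obtain
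$$
[\theta^k]\,\frac{e^{-uP_0}-1}{u}=(u-1)\cdots(u-k+1)\,[\theta^k]\,e^{-\mathcal K}. \tag{A.10}
$$
The Taylor coefficients of $f_n$ are polynomials in $u$, and their values at $u=0$ are those of $\mathbb E\log Y_n$. So (A.10) also holds at $u=0$, with left-hand side $-[\theta^k]P_0$. In all cases $P_0$ determines the required coefficients of $\mathcal K$.

*Step 3: computation.* Let $\Xi$ denote quantities of size $\exp(\operatorname{poly}(K,E,J))$. In (A.8), treat $(\theta,z,z')$ as $2E+1$ separate variables ranging over the grid $\delta\{0,\dots,K\}^{2E+1}$. Then $x\ge0$, so all queries are genuine GARCH models.

For $\delta\le1/\Xi$, Lemma 6 gives $\beta^*(x)\ge1/2$. Bisection on $\beta$ with $O(K\log(1/\delta))$ queries yields $P(x)$ within $\Xi\delta^{K+1}$. Interpolation yields its coefficients, which have total degree at most $K$, within $\Xi\delta$.

Now set $z'=-z$, extrapolate in $\lambda$ and solve (A.10). These operations on truncated series enlarge the errors by a factor of at most $\Xi$. By (A.7), the desired coefficients are integer multiples of $1/K!$. A choice of $\delta$ with polynomially many bits therefore recovers them by rounding. ∎

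*Proof of Theorem 3.* Let $u=s/2$. It is not a positive integer, so Lemma 7 applies with $k_0=K$. We compute $h=\operatorname{cl}(G)$ for a large graph $G$ with at least one edge. Use (A.4), and take $E=1$, $A_1=D$, $k=q^2$ and $K=2k$.

Define $\mathcal K'$ like $\mathcal K$, but without the single-site chains. Tilting a $\chi_1^2$ variable by $e^{\theta\xi}$ rescales it by $(1-2\theta)^{-1}$. Therefore
$$
\mathcal K(\theta,z)=-\tfrac12\log(1-2\theta)+\mathcal K'\Big(\frac\theta{1-2\theta},\frac z{1-2\theta}\Big).
$$
This substitution is invertible. We thus obtain $c_i=i!\,[\theta^iz^i]\mathcal K'$ for all $i\le k$ in polynomial time. The number $c_i$ is the sum of $\kappa_{\mathcal D}n_{\mathcal D}$ over connected diagrams with $i$ paths of one edge each.

For a finite oriented graph, let $Q=\sum_{s\to t}\xi_s\xi_t$. Its $i$-th cumulant is the same sum, with $n_{\mathcal D}$ replaced by the number of maps from blocks to vertices that preserve directed edges. We compare two such forms.

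- Let $Q_1$ belong to the image under $\phi$ of a maximum clique, oriented increasingly. A difference of values of $\phi$ determines its endpoints, so there are at most $n_{\mathcal D}$ maps.
- Let $Q_2$ belong to the graph on $\mathbb Z/(3q+1)\mathbb Z$ with edges $t\to t+j$, $j\in D$. There are at least $n_{\mathcal D}$ maps. A clique containing 0 lifts to a clique of $\Gamma$ in $[-q,q]$, so the clique number is at most $h$.

Let $\mu$ be the $k$-th moment obtained from $c_1,\dots,c_k$ by the moment–cumulant recursion. That recursion has non-negative coefficients, so $\mathbb EQ_1^k\le\mu\le\mathbb EQ_2^k$.

Put $\zeta=\frac12(1-1/h)$. Restricting to the event that all $h$ variables exceed $4k/h$ and using (A.2) gives
$$
\mathbb EQ_1^k\ge\zeta^k(4k/e)^{2k}e^{-2\sqrt{kh}-h}.
$$
By (A.3), $Q_2\le\zeta W^2$ with $W\sim\chi^2_{3q+1}$. The inequality $W^{2k}\le(2k/(et))^{2k}e^{tW}$ with $t=\frac12-\frac1{4k}$ gives
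$$
\mathbb EQ_2^k\le4(2k)^{2q}\,\zeta^k(4k/e)^{2k}.
$$
Consequently $\mu^{1/k}(e/(4k))^2=\zeta+O(q^{-1/2})=\zeta+O(N^{-8})$. The possible values of $\zeta$ are at least $1/(2N^2)$ apart, so $\mu$ determines $h$. Computing the clique number is NP-hard. ∎

*Proof of Theorem 4.* We detect an $\ell$-clique using $\mathrm{MOM}(2m)$ with $m=\ell+1$. Lemma 7 applies with $u=k_0=m$. The idea of isolating one count in a linear combination follows Curticapean, Dell and Marx (2017).

Choose a sequence $i_1,\dots,i_r$ in $\{1,\dots,\ell\}$, with $r\le\ell^2$, in which neighbours differ and every unordered pair of distinct values occurs as neighbours. Define a connected diagram $\mathcal D_0$ with blocks $0,\dots,r$ and $m$ paths. Path 0 visits all blocks in order. Path $i\ge1$ visits block 0 and then the blocks $t$ with $i_t=i$.

Give each of the $E=2r$ edges its own label $e$ and a set $O_e$:

- $O_e=\phi(V)$ for edges leaving block 0;
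- $O_e=\{0\}$ for the other edges of paths $1,\dots,\ell$;
- $O_e=D\cup(-D)$ for the other edges of path 0.

Let $U_0=U_{\mathcal D_0}$. A vector in $U_0\cap\prod_eO_e$ places block $t$ at $\phi(v_{i_t})$ relative to block 0, for some vertices $v_1,\dots,v_\ell$. The constraints on path 0 say exactly that these vertices are pairwise adjacent. So this intersection is non-empty if and only if $G$ has an $\ell$-clique.

Consider all connected diagrams with $m$ paths that use each label once. There are fewer than $\nu=2^{\operatorname{poly}(\ell)}$ of them. Their spaces $U\subseteq\mathbb R^E$ are defined by cycle equations with coefficients in $\{0,\pm1\}$. Set
$$
\Psi(U)=\#\Big(U\cap\prod_eO_e\Big)\sum_{\mathcal D:\,U_{\mathcal D}=U}\kappa_{\mathcal D}.
$$
All $\kappa_{\mathcal D}$ are positive, so it suffices to decide whether $\Psi(U_0)>0$.

Let $B=E\phi(N)+1$. For a positive integer vector $g$, take $A_e=Bg_e+O_e$. For $j\in\prod_eO_e$, we have $Bg+j\in U$ exactly when both $g$ and $j$ lie in $U$. Lemma 7 with $K=m+E$ therefore computes
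$$
m!\,[\theta^mz_1\cdots z_E]\,\mathcal K=\sum_{U\ni g}\Psi(U).
$$

For each $U=U_{\mathcal D}\supseteq U_0$, we need a positive $g\in U$ that lies in no space $U'\not\supseteq U$ of the family. Let $g^+\in U_0$ be the positive increment vector of the function $t\mapsto t$ on the blocks of $\mathcal D_0$. Add to $\nu g^+$ the increments of a function from the blocks of $\mathcal D$ to $\{1,\dots,\nu\}$. The result is positive and lies in $U$. Each $U'\not\supseteq U$ contains it for at most a fraction $1/\nu$ of these functions. Exhaustive search thus finds a suitable $g$.

We obtain $\sum_{U'\supseteq U}\Psi(U')$ for every $U\supseteq U_0$ in the family. Subtracting in order of decreasing dimension gives $\Psi(U_0)$. The running time and the query lengths are $2^{\operatorname{poly}(\ell)}N^{O(1)}$.

Finally, Assumption 3 also holds with $n$ counting clauses (Manurangsi, 2026, Lemma 4). Split a formula with $n$ clauses into $\ell$ nearly equal groups. Take as vertices the satisfying assignments of each group's variables, and join consistent assignments of different groups. This graph has $N\le\ell\,8^{\lceil n/\ell\rceil}$ vertices. It has an $\ell$-clique exactly when the formula is satisfiable.

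Choose $\ell=\lceil n^\gamma\rceil$, with $\gamma>0$ so small that $\operatorname{poly}(\ell)=O(n/\ell)$. An algorithm as in the theorem would then decide 3SAT in time
$$
2^{O(m^{1-\varepsilon}n/\ell)}=2^{O(n^{1-\gamma\varepsilon})},
$$
contradicting Assumption 3. ∎
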